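\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setup}[theorem]{Setup}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Strassen Theorem for Fixed-Income Markets and\\ Sharp Bounds for Bermudan Swaptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bond market with any number of tenor dates, without assuming a model. Our first result is a fixed-income counterpart of the convex order criterion: an explicit necessary and sufficient condition for caplet smiles of different tenors to come from a single term structure model. It applies to a class of tenor structures which we show to be exactly those on which calibration can be checked cycle by cycle. For the full swaption matrix, calibration is NP-hard already at the money.

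We then find the exact range of prices of a Bermudan swaption, with any set of exercise dates, over all models that fit the one-period caplet smiles. Both bounds are given by formulas with one real parameter per date. We construct the extremal models, and the matching hedges are static portfolios of caplets and bonds.

\medskip
\noindent\emph{keywords:} fixed-income markets, joint calibration, Bermudan swaptions, robust hedging, weak transport
\end{abstract}

\section{Introduction}

Model-independent finance asks whether given option prices can be explained by some model, and which prices such models assign to other derivatives. When discounting is deterministic, the first question has a simple answer. By the theorem of \cite{St65}, smiles of different maturities are compatible exactly when they increase in convex order; see also \cite{DH07}. The second question, going back to \cite{Ho98}, is the subject of martingale optimal transport \citep{BHP13}.

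For interest rates, the asset underlying an option is also the discount factor, and each smile prescribes a law under a different forward measure. \cite{ABP21} showed how to deal with this for three maturities $T_1<T_2<T_3$. Given the caplets on $[T_1,T_2]$ and $[T_2,T_3]$, they express everything in units of the $T_2$-bond and arrive at a weak transport problem. This yields a superreplication theorem and the extreme prices of a caplet on $[T_1,T_3]$. With more maturities there is no num\'eraire under which all smiles become marginal constraints.

In this paper the number of maturities is arbitrary, and we take up both questions. We decide when smiles of several tenors can be calibrated jointly, and we compute the sharp price bounds which the caplets impose on a Bermudan swaption.

\subsection{Robust calibration setting}

\begin{setup}\label{setup}
Zero coupon bonds with maturities $0<T_1<\dots<T_N$ are traded, at initial prices $z_1,\dots,z_N>0$. We write $p(i,j)$ for the price at $T_i$ of the $T_j$-bond. Let $\Ec$ be a set of pairs $(i,j)$, $1\le i<j\le N$, which contains all pairs $(j,j+1)$. We call its elements \emph{quoted periods}. For each $(i,j)\in\Ec$ we are given a \emph{smile}, that is, a measure $\mu_{ij}$ on $(0,\infty)$ with mass $z_i$ and first moment $z_j$.
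\end{setup}

The number $\int g\,d\mu_{ij}$ is the price of the payoff $g(p(i,j))$, paid at $T_i$. A caplet on $[T_i,T_j]$ is a multiple of a put on $p(i,j)$, and so is a payer swaption whose fixed leg has a single payment. Thus $\mu_{ij}$ records the prices of these options for all strikes \citep{BL78}.

A \emph{model} is a filtered probability space $(\Omega,\F,(\F_j)_{j=1}^N,\P)$ with an adapted state price deflator $D_j>0$ such that $\E[D_j]=z_j$. Its bond prices are
\[
p(i,j)=\E[D_j|\F_i]/D_i,
\]
and $(D_j/z_j)\cdot\P$ is its $T_j$-forward measure. The model is \emph{calibrated} if
\begin{equation}\label{eq:cal}
\E[D_i\,g(p(i,j))]=\int g\,d\mu_{ij}\qquad\text{for all $(i,j)\in\Ec$ and Borel $g\ge0$.}
\end{equation}
The smiles are \emph{consistent} if a calibrated model exists.

Two periods $(i,k)$ and $(j,l)$ \emph{cross} if $i<j<k<l$. We call $\Ec$ \emph{tame} if, whenever two quoted periods $(i,k)$ and $(j,l)$ cross,
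\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} their overlap $(j,k)$ is quoted, and
\item\label{T2} no quoted period $(h,n)$ satisfies $h<j$ and $k<n$.
\end{enumerate}

\begin{example}
On a grid of six months, the six and twelve month caplets at all reset dates form a tame family. So does every family without crossings. This includes nested schedules of three, six and twelve months, and the one-period caplets together with all periods ending at $T_N$. On a quarterly grid with $N\ge6$, the three and twelve month caplets at all reset dates are not tame.
\end{example}

Let $\Ec$ be tame and let $(i,l)\in\Ec$ with $l\ge i+2$. By \ref{T2}, no two quoted periods inside $(i,l)$ cross. Hence the maximal quoted periods properly contained in $(i,l)$ divide it into consecutive pieces. We denote their endpoints by $i<j_0<\dots<j_m=l$, where $m\ge1$, and call this the \emph{subdivision} of $(i,l)$.

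\subsection{Joint calibration theorem}

Let $q_{ij}\colon(0,z_i)\to(0,\infty)$ be the quantile function of $\mu_{ij}$, that is, the nondecreasing map which pushes Lebesgue measure to $\mu_{ij}$. The \emph{Lorenz curve}
\[
L_{ij}(x):=\int_0^x q_{ij}(u)\,du
\]
is a convex increasing bijection from $[0,z_i]$ to $[0,z_j]$. In particular, the curves of adjacent periods can be composed. We regard $\Ec$ as the edge set of an undirected graph on $\{1,\dots,N\}$.

\begin{theorem}\label{thm:cal}
\begin{enumerate}[label=(\alph*)]
\item\label{cal:a} Let $\Ec$ be tame. The smiles are consistent if and only if, for every $(i,l)\in\Ec$ with $l\ge i+2$ and subdivision $i<j_0<\dots<j_m=l$,
\begin{equation}\label{eq:cycle}
\int_0^{z_i}\big(Kq_{ij_0}(u)-q_{ij_m}(u)\big)^+du\le\max_{0\le x\le z_{j_0}}\big\{Kx-L_{j_{m-1}j_m}\circ\dots\circ L_{j_0j_1}(x)\big\}
\end{equation}
for all $K>0$. If one of these inequalities fails, there is a model-independent arbitrage.
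\item\label{cal:b} Let $\Ec$ not be tame. Then, for any initial prices $z_j$, there are smiles with at most three atoms each which are not consistent, although their restriction to every cycle of $\Ec$ is consistent.
\end{enumerate}
\end{theorem}

Each long period thus contributes one inequality per strike, as a calendar spread does in an equity market. By part \ref{cal:b}, the tame structures are exactly those on which consistency of all cycles implies consistency. The theorem of \cite{Vo62} plays the same role for ordinary marginal problems. Already for $N=3$, condition \eqref{eq:cycle} is strictly stronger than asking each long caplet to respect its sharp price bounds; see Example~\ref{ex:three}.

The right-hand side of \eqref{eq:cycle} is a product in the semigroup of call price curves of \cite{Te20}. He identified this product with a composition of Lorenz-type curves, and with the upper bound for an exchange option. The use of convex order to describe the possible forward prices follows \cite{ABP21}. That paper also reports on work of Acciaio and Grbac about the consistency of finitely many calls on one bond. For two rates and their spread observed at the \emph{same} date, \cite{Pi11} characterizes consistency by linear programming; see also \cite{Ro26}. In our problem the expiries differ, and this is what allows an explicit answer.

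For swaptions with several fixed payments, \cite{JN09} give necessary conditions in the form of triangle inequalities between options with a common strike. These are not sufficient. Unless $\mathrm{P}=\mathrm{NP}$, they cannot be completed to a criterion that can be checked in polynomial time.

\begin{proposition}\label{prop:hard}
Fix a rational $K\ge0$, and let $T_j=j$ and $z_j=(1+K)^{-j}$. Suppose that, for all $1\le i<j\le N$, a rational price is quoted for the at-the-money payer swaption with expiry $T_i$ and payment dates $T_{i+1},\dots,T_j$. It is NP-hard to decide whether some model reproduces these prices, even if they satisfy all triangle inequalities.
\end{proposition}

\subsection{Sharp bounds for Bermudan swaptions}

Now let only the one-period smiles $\mu_j:=\mu_{j,j+1}$ be quoted, and put $P_j:=p(j,j+1)$. Consider a swap ending at $T_N$ whose fixed leg pays $c_j\ge0$ at $T_{j+1}$. Entered at $T_j$, it is worth $1-B_j$ to the payer, where
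\[
B_j:=p(j,N)+\sum_{l=j}^{N-1}c_l\,p(j,l+1).
\]
A Bermudan swaption is the right to enter this swap at one date from a given subset of $\{1,\dots,N-1\}$. At these \emph{exercise dates} put $f_j(v):=v\vee1$ for a payer swaption and $f_j(v):=v\wedge1$ for a receiver swaption. At all other dates put $f_j(v):=v$. In a given model define
\begin{equation}\label{eq:W}
W_N:=1,\qquad W_j:=f_j\big(\E[D_{j+1}(c_j+W_{j+1})|\F_j]/D_j\big).
\end{equation}
This is the value of the puttable or callable coupon bond. By backward induction, the payer swaption is worth $W_j-B_j$ and the receiver swaption $B_j-W_j$. Since $\E[D_1B_1]=z_N+\sum_jc_jz_{j+1}$ is known, the task is to bound $\E[D_1W_1]$.

For $\kappa=(\kappa_2,\dots,\kappa_{N-1})\in[0,\infty)^{N-2}$ and $\kappa_N:=1$, set
\begin{equation}\label{eq:H}
h_j(p):=f_j\big(p(c_j+\kappa_{j+1})\big),\qquad
H^\pm(\kappa):=\int h_1\,d\mu_1\pm\sum_{j=2}^{N-1}\int(h_j-\kappa_j)^\pm\,d\mu_j,
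\end{equation}
where $v^-:=(-v)^+$.

\begin{theorem}\label{thm:berm}
For arbitrary smiles $\mu_1,\dots,\mu_{N-1}$ and any payer or receiver Bermudan swaption,
\[
\big\{\E[D_1W_1]:\text{calibrated models}\big\}=\Big[\sup_\kappa H^-(\kappa),\ \inf_\kappa H^+(\kappa)\Big].
\]
\end{theorem}

The numbers $H^\pm(\kappa)$ are the prices of static portfolios which hedge the contract on every path (Section~\ref{ss:hedge}). For the lower bound on the swaption, the holder exercises when the current one-period rate first passes a deterministic threshold. Both endpoints can be computed by the one-dimensional recursion \eqref{eq:S}--\eqref{eq:DP}. A single exercise date gives the sharp bounds for a European swaption. For $N=3$ this recovers the caplet bounds of \citet[Section~2.2]{ABP21}.

The upper bound on the swaption comes from comonotonicity, in the spirit of \cite{Ja89} and \cite{HLW05}. The lower bound is harder, because it is an infimum over models of a supremum over stopping times. For options on one asset with deterministic discounting, upper bounds were found by \cite{HN19} and, for many exercise dates, in the preprint arXiv:2612.26498. Extending a two-date result of Piterbarg, \cite{Mi26} expresses the lower bound in that setting as a supremum over tuples of convex functions. Closest to our argument is the work of \cite{MR01}, who use stochastic orders to minimize the value of a stopping problem whose rewards have given laws. Here the laws of the rewards are not given. Each reward depends on conditional expectations of all later rates, and the rates also change the measures under which the later constraints are imposed.

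\begin{remark}
We work with a single curve and allow arbitrary filtrations. Theorem~\ref{thm:cal} does not cover the smiles of swaptions with several fixed payments, and Theorem~\ref{thm:berm} does not use European swaption prices as additional constraints.
\end{remark}

\subsection{Organisation of the paper}

Section~\ref{sec:hedge} describes the portfolios behind the two theorems and gives examples. Section~\ref{sec:models} constructs the models and completes the proofs of the results stated above.

\section{Arbitrage and hedging}\label{sec:hedge}

\subsection{On Lorenz curves}

Let $\nu$ be a measure on $\R$ with finite mass $z$ and finite first moment, and let $L_\nu$ be the integral of its quantile function. We use two standard facts. First, if $0\le\nu'\le\nu$ and $\nu'$ has mass $x$, then
\begin{equation}\label{eq:bath}
\int v\,\nu'(dv)\ge L_\nu(x).
\end{equation}
Second, put prices and the Lorenz curve are convex conjugates:
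\begin{equation}\label{eq:conj}
\begin{split}
\int(\lambda-v)^+\nu(dv)&=\max_{0\le x\le z}\{\lambda x-L_\nu(x)\},\\
L_\nu(x)&=\sup_\lambda\Big\{\lambda x-\int(\lambda-v)^+\nu(dv)\Big\}.
\end{split}
\end{equation}
In the last supremum, $\lambda$ may be restricted to any closed interval that carries $\nu$.

We also use the minimax theorem of \cite{Fa53}. If $\Phi(y,\lambda)$ is convex and continuous in $y$ on a compact convex set, and concave in $\lambda$ on a convex set, then $\min_y\sup_\lambda\Phi=\sup_\lambda\min_y\Phi$.

\subsection{The calibration condition: arbitrage and examples}\label{ss:arb}

Both sides of \eqref{eq:cycle} can be expressed by prices of quoted options. Fix a subdivision $i<j_0<\dots<j_m=l$ and $K>0$. Since $q_{ij_0}$ and $q_{il}$ are both nondecreasing, the left-hand side equals $\int_0^\infty\Delta(t)^+dt$, where
\[
\Delta(t):=\mu_{ij_0}(\{Kp>t\})-\mu_{il}(\{p>t\}).
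\]
With $\theta(v):=\int_0^v1_{\{\Delta(t)>0\}}dt$, this is the price of the following claim, paid at $T_i$:
\begin{equation}\label{eq:claim}
\theta\big(Kp(i,j_0)\big)-\theta\big(p(i,l)\big)\le\big(Kp(i,j_0)-p(i,l)\big)^+.
\end{equation}
The right-hand side of \eqref{eq:cycle} is the maximum of $Kx_0-L_{j_{m-1}j_m}(x_{m-1})$ over $x_r\in[0,z_{j_r}]$, subject to $x_r\ge L_{j_{r-1}j_r}(x_{r-1})$ for $0<r<m$. Attach multipliers $K_r\ge0$ to these constraints. By the minimax theorem and \eqref{eq:conj}, the maximum equals
\begin{equation}\label{eq:puts}
\inf_{K_1,\dots,K_{m-1}\ge0}\ \sum_{r=1}^m\int(K_{r-1}-K_rp)^+\mu_{j_{r-1}j_r}(dp),\qquad K_0:=K,\quad K_m:=1.
\end{equation}

If \eqref{eq:cycle} fails, we can therefore sell the claim on the left of \eqref{eq:claim}, buy puts as in \eqref{eq:puts}, and keep a positive amount. The position never loses money. At $T_i$ there is nothing to pay unless $Kp(i,j_0)>p(i,l)$. In that case we sell $K$ bonds with maturity $T_{j_0}$ and buy one $T_l$-bond, which raises enough cash. At $T_{j_{r-1}}$ we owe $K_{r-1}$. We sell $K_r$ bonds with maturity $T_{j_r}$, and the $r$-th put covers any shortfall. The final debt $K_m=1$ is paid by the $T_l$-bond. This is the arbitrage claimed in Theorem~\ref{thm:cal}\ref{cal:a}.

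\begin{example}
If each smile is lognormal, with total volatility $s_{ij}$, both sides of \eqref{eq:cycle} are Black put prices. The condition becomes
\[
|s_{ij_m}-s_{ij_0}|\le s_{j_0j_1}+\dots+s_{j_{m-1}j_m}.
\]
\end{example}

\begin{example}\label{ex:three}
Let all $z_j=1$, and consider the smiles
\[
\alpha:=\tfrac13(2\delta_{1/2}+\delta_2),\qquad\beta:=\tfrac15(4\delta_{1/4}+\delta_4),\qquad\gamma:=\tfrac16(4\delta_{1/4}+\delta_1+\delta_4).
\]
Their Lorenz curves are
\[
L_\alpha(x)=\tfrac x2\vee(2x-1),\qquad L_\beta(x)=\tfrac x4\vee(4x-3),\qquad L_\gamma(x)=L_\beta(x)\vee(x-\tfrac12).
\]
They satisfy
\begin{equation}\label{eq:abc}
L_\alpha\circ L_\alpha\circ L_\alpha\le L_\beta\le L_\gamma=L_\alpha\circ L_\alpha.
\end{equation}
By convexity, the first inequality only needs to be checked at the kink $x=4/5$, where it reads $3/20\le1/5$.

Take $N=3$, $\mu_{12}=\gamma$ and $\mu_{23}=\alpha$. Condition \eqref{eq:cycle} holds for $L_{13}=L_\gamma$, and it holds with equality for $L_{13}=L_\alpha\circ L_\gamma$. By \eqref{eq:abc}, the put prices of $\beta$ lie between those of these two smiles. So each of them respects the sharp bounds for its strike. Nevertheless $\mu_{13}=\beta$ is not consistent. In a calibrated model $p(1,3)/p(1,2)\in[\frac12,2]$, which excludes $p(1,3)\in\{\frac14,4\}$ on the event $\{p(1,2)=1\}$.
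\end{example}

\subsection{Robust hedging of Bermudan swaptions}\label{ss:hedge}

Suppose that all cash is rolled over in one-period bonds, so that a payment at $T_j$ is discounted by $A_j:=P_1\cdots P_{j-1}$. Let $\tau$ be the date of exercise, with $\tau=N$ if there is none. The puttable or callable bond then pays, in discounted terms,
\[
Z_\tau:=A_\tau+\sum_{j<\tau}A_{j+1}c_j
=\sum_{j<\tau}A_j\big(P_j(c_j+\kappa_{j+1})-\kappa_j\big)+A_\tau(1-\kappa_\tau),
\]
where $\kappa_1:=0$. Let $\tau_\kappa$ be the first exercise date $j$ with $h_j(P_j)=1$, and $\tau_\kappa:=N$ if there is none. Compare $Z_\tau$ term by term with
\[
\sum_{j\le\tau\wedge(N-1)}A_j\big(h_j(P_j)-\kappa_j\big).
\]
This sum is an upper bound in the payer case and a lower bound in the receiver case. In both cases it equals $Z_\tau$ for $\tau=\tau_\kappa$. The sum lies between the payoffs
\[
X^\pm:=h_1(P_1)\pm\sum_{j=2}^{N-1}A_j\big(h_j(P_j)-\kappa_j\big)^\pm,
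\]
whose prices are $H^\pm(\kappa)$. Hence, on every path and for every $\tau$,
\[
\text{payer: }\ X^-\le Z_{\tau_\kappa},\quad Z_\tau\le X^+;\qquad\quad
\text{receiver: }\ X^-\le Z_\tau,\quad Z_{\tau_\kappa}\le X^+.
\]
The party who owns the exercise right is protected by following $\tau_\kappa$. The other party is protected against every exercise policy. Besides bonds, each hedge uses caplets with at most two strikes per date.

\section{Calibrated and extremal models}\label{sec:models}

All models below are built backward in time. Each step is a problem of the barycentric type studied in \cite{ABP21}, and we change the num\'eraire between the steps. For changes of num\'eraire in martingale transport and weak martingale transport, see \cite{CLM17} and \cite{BPR24}.

\subsection{Notation and basic constructions}

We also consider models indexed by a subset $I\subseteq\{1,\dots,N\}$. All models that we construct live on standard Borel spaces.

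Bond prices, smiles and the recursion \eqref{eq:W} depend only on the measures $D_j\cdot\P$ restricted to $\F_j$. Given $b\in I$, put $Z:=D_b/z_b$, and replace $\P$ by $Z\cdot\P$ and $D_j$ by $D_j/\E[Z|\F_j]$. This leaves those measures unchanged and makes $D_b=z_b$ constant. We then say that the model is \emph{normalized at $b$}.

We use the theorem of \cite{St65} in the following form. Let $Y,V$ be integrable random variables with $\E(\lambda-Y)^+\le\E(\lambda-V)^+$ for all $\lambda\in\R$. Then there is a probability kernel which transports the law of $Y$ to the law of $V$, and whose mean at $y$ is at most $y$.

\begin{lemma}\label{lem:add}
Consider a model on $I$, normalized at $j\in I$, and a date $i<\min I$. Let $V$ be integrable and $\F_{\min I}$-measurable. Let $q>0$ and $w$ be integrable functions on $(0,z_i)$ such that $\int q\,du=z_j$ and
\begin{equation}\label{eq:add}
\int_0^{z_i}(\lambda q-w)^+du\le z_j\,\E(\lambda-V)^+\qquad\text{for all }\lambda\in\R.
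\end{equation}
Then the model extends to $I\cup\{i\}$, without changing conditional expectations of the original random variables at the dates in $I$. In the extension, $\F_i$ is generated by a variable $U$ whose law under $D_i\cdot\P$ is Lebesgue measure on $(0,z_i)$, and
\[
p(i,j)=q(U),\qquad\E[D_jV|\F_i]/D_i\le w(U).
\]
The last inequality is an equality if $\int w\,du=z_j\E V$.
\end{lemma}

\begin{proof}
Let $U$ have density $q/z_j$ and put $Y:=w(U)/q(U)$. By \eqref{eq:add}, Strassen's theorem applies to $Y$ and $V$. Its kernel yields a joint law of $(U,V)$ with $\E[V|U]\le Y$. Disintegrate this law with respect to $V$. This realizes $U$ on $\Omega\times(0,z_i)$, conditionally independent of $\F$ given $V$.

Put $\F_i:=\sigma(U)$ and $D_i:=z_j/q(U)$, and enlarge each $\F_t$, $t\in I$, by $\sigma(U)$. Since $V$ is $\F_t$-measurable, conditional independence shows that the enlargement does not affect the original conditional expectations. Moreover $\E[D_ig(U)]=\int g\,du$, $p(i,j)=q(U)$ and
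\[
\E[D_jV|\F_i]/D_i=q(U)\E[V|U]\le w(U).
\]
If $\int w\,du=z_j\E V$, the two sides have the same integral under $D_i\cdot\P$, so they agree.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $I'\cap I''=\{a,b\}$, where $a=\min I''\le b$. Consider models on $I'$ and on $I''$, defined on standard Borel spaces. If $a<b$, assume that they produce the same smile for $(a,b)$. Then there is a model on $I'\cup I''$ which reproduces all smiles of both.
\end{lemma}

\begin{proof}
Normalize both models at $b$. Then $D_a=z_b/p(a,b)$ has the same law in both. Indeed, it is constant if $a=b$, and otherwise $\E[g(p(a,b))]=z_b^{-1}\int pg(p)\,\mu_{ab}(dp)$. Couple the two spaces so that the two copies of $D_a$ agree and the spaces are conditionally independent given $D_a$.

Extend both filtrations to all dates, keeping each constant between its own dates and trivial before its first date. Put $\F_t:=\F'_t\vee\F''_t$. For $t\ge a$, the variable $D_a$ is measurable for both $\F'_t$ and $\F''_t$. Conditional independence therefore gives $\E[X|\F_t]=\E[X|\F'_t]$ for integrable $X$ on the first space, and likewise for the second space. A date $t<a$ belongs only to $I'$, and then $\F_t=\F'_t$. Hence the bond prices of both models are preserved.
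\end{proof}

\subsection{Calibration on a cycle}

A cycle need not run monotonically in time, so we define smiles for both orientations. For $i<j$, let $\mu_{ji}$ be given by
\[
\int g\,d\mu_{ji}:=\int p\,g(1/p)\,\mu_{ij}(dp),
\]
and let $q_{ji}$ and $L_{ji}$ be its quantile function and Lorenz curve. For either order of $i$ and $j$, condition \eqref{eq:cal} says that, with $s=i\wedge j$, the ratio $\E[D_j|\F_s]/\E[D_i|\F_s]$ has law $\mu_{ij}$ under $D_i\cdot\P$. In a calibrated model, \eqref{eq:bath} thus gives
\begin{equation}\label{eq:event}
\E[1_SD_j]\ge L_{ij}\big(\E[1_SD_i]\big)\qquad\text{for all }S\in\F_{i\wedge j}.
\end{equation}

We write a cycle as $(i;j_0,\dots,j_m)$, $m\ge1$, where $i$ is its earliest date. We call $(i,j_0)$ and $(i,j_m)$ its \emph{first edges}, and the path $j_0,\dots,j_m$ its \emph{base}.

\begin{proposition}\label{prop:cycle}
The smiles on a cycle $(i;j_0,\dots,j_m)$ are consistent if and only if \eqref{eq:cycle} holds for all $K>0$.
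\end{proposition}

\begin{proof}
Let $L:=L_{j_{m-1}j_m}\circ\dots\circ L_{j_0j_1}$. In a calibrated model put
\[
S:=\{Kp(i,j_0)>p(i,j_m)\}\in\F_i,\qquad x:=\E[1_SD_{j_0}].
\]
Since $i$ is the earliest date, \eqref{eq:event} applies to $S$ along every edge of the base. Hence
\[
\E\big[D_i\big(Kp(i,j_0)-p(i,j_m)\big)^+\big]=Kx-\E[1_SD_{j_m}]\le Kx-L(x).
\]
Under $D_i\cdot\P$, the pair $(p(i,j_0),p(i,j_m))$ is a coupling of $\mu_{ij_0}$ and $\mu_{ij_m}$. Among all couplings, the monotone one minimizes the integral of $(Kp-p')^+$ \citep[Theorem~3.1.2]{RR98}. This proves \eqref{eq:cycle}.

For the converse we first construct a model for the base. Take $\Omega=(0,1)$ with Lebesgue measure, and let each $\F_{j_r}$ be the Borel $\sigma$-algebra. Put
\[
\Lambda_0(\omega):=z_{j_0}\omega,\qquad\Lambda_r:=L_{j_{r-1}j_r}\circ\Lambda_{r-1},\qquad D_{j_r}:=\Lambda_r'.
\]
Each $\Lambda_r$ is a convex increasing bijection from $[0,1]$ to $[0,z_{j_r}]$. It pushes $D_{j_r}\cdot\P$ to Lebesgue measure. Outside a countable set we have $D_{j_r}/D_{j_{r-1}}=q_{j_{r-1}j_r}(\Lambda_{r-1})$. So all edges of the base are calibrated.

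This model is normalized at $j_0$. The variable $V:=D_{j_m}/z_{j_0}$ has Lorenz curve $L$ under $z_{j_0}\P$. By \eqref{eq:conj}, the right-hand side of \eqref{eq:cycle} is $z_{j_0}\E(K-V)^+$. Thus \eqref{eq:add} holds with $j=j_0$, $q=q_{ij_0}$ and $w=q_{ij_m}$; for $\lambda\le0$ both of its sides vanish. Also $\int w\,du=z_{j_m}=z_{j_0}\E V$. Lemma~\ref{lem:add} adds the date $i$ with $p(i,j_0)=q_{ij_0}(U)$ and $p(i,j_m)=q_{ij_m}(U)$, which calibrates the first edges.
\end{proof}

\subsection{From cycles to tenor structures}

\begin{proof}[Proof of Theorem~\ref{thm:cal}\ref{cal:a}]
Necessity follows from Proposition~\ref{prop:cycle}, and the arbitrage was given in Section~\ref{ss:arb}.

Assume the inequalities. Call a set of dates $I$ \emph{linked} if $|I|\ge2$ and any two consecutive elements of $I$ form a quoted period. We show by induction on $|I|$ that every linked set carries a model which is calibrated to all quoted periods with both endpoints in $I$. In the following cases, only such periods are considered.

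\emph{Case 1: two periods $(i,k)$ and $(j,l)$ cross.} We first observe that
\begin{equation}\label{eq:sep}
(x,n)\in\Ec\ \text{ and }\ x<k<n\quad\Longrightarrow\quad x=j.
\end{equation}
Indeed, $x<j$ contradicts \ref{T2} directly. If $j<x<k$, then $(i,k)$ and $(x,n)$ cross, and the period $(j,l)$ violates \ref{T2} for this pair.

Put $I':=I\cap[1,k]$ and $I'':=\{j\}\cup(I\cap[k,N])$. Both sets are smaller than $I$, and both are linked, the second by \ref{T1}. By \eqref{eq:sep}, every period lies in one of them. Since $I'\cap I''=\{j,k\}$ and $j=\min I''$, the induction hypothesis and Lemma~\ref{lem:glue} apply.

\emph{Case 2: there is no crossing, and some period $(a,b)\ne(\min I,\max I)$ has an element of $I$ in its interior.} Put $I'':=I\cap[a,b]$ and $I':=\{t\in I:t\le a\text{ or }t\ge b\}$. These sets are smaller than $I$ and linked. As no period crosses $(a,b)$, every period lies in one of them. Again Lemma~\ref{lem:glue} applies.

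\emph{Case 3: the only periods are the consecutive pairs of $I$.} If $|I|\ge3$, split $I$ at an interior date and use Lemma~\ref{lem:glue} with $a=b$. If $I=\{i,j\}$, let $U$ be $\F_i$-measurable and uniform on $(0,z_i)$, and put $D_i:=z_i$ and $D_j:=z_iq_{ij}(U)$.

\emph{Case 4: $|I|\ge3$, and the periods are the consecutive pairs and $(i,l):=(\min I,\max I)$.} Each consecutive pair lies in a piece of the subdivision of $(i,l)$. Hence all points of the subdivision belong to $I$. Its pieces are then periods with endpoints in $I$, so they are the consecutive pairs. Thus $I$ is the subdivision, and Proposition~\ref{prop:cycle} provides the model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}\ref{cal:b}]
Multiplying each $D_j$ by a constant only rescales the smiles, so we may assume that all $z_j=1$. We use $\delta_1$ and the smiles $\alpha,\beta,\gamma$ of Example~\ref{ex:three}. Each of these is unchanged when the orientation of an edge is reversed. By Proposition~\ref{prop:cycle}, a cycle is consistent in each of the following situations.
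\begin{enumerate}[label=(\roman*)]
\item\label{c1} Its first edges carry the same smile. Then the left-hand side of \eqref{eq:cycle} is $(K-1)^+$, and we take $x=1$.
\item\label{c2} Its first edges carry $\delta_1$ and a smile $\nu$, and the Lorenz curves of some of the base edges have a composition that is at most $L_\nu$. Here the cycle is oriented so that $\mu_{ij_0}=\delta_1$, and the edges are taken in their order along the base. All Lorenz curves are increasing and lie below the identity, so the full composition is also at most $L_\nu$. Now \eqref{eq:cycle} follows from \eqref{eq:conj}.
\end{enumerate}
To rule out a model we use the following fact. For $(x,y)\in\Ec$, the forward price $p(t,y)/p(t,x)$, $t\le x$, is a martingale under the $T_x$-forward measure and ends in $p(x,y)$. If $\mu_{xy}$ is carried by $[1/r,r]$, the forward price stays in this interval, and it remains at an endpoint once it has reached one. In particular, $\mu_{xy}=\delta_1$ implies $p(t,x)=p(t,y)$ for $t\le x$.

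\emph{Case 1: \ref{T2} fails}, for crossing periods $(i,k),(j,l)$ and a period $(h,n)$. Divide the dates from $j$ onward into the three classes
\[
\{j\},\qquad\{j+1,\dots,k\},\qquad\{k+1,\dots,N\}.
\]
Add the dates $1,\dots,j-1$ to the second class if $h\le i$, and to the third class if $h>i$. Give an edge the smile $\delta_1$ if its endpoints are in the same class, and $\alpha$ otherwise. If the first edges of a cycle carry different smiles, its base joins two different classes and so contains an $\alpha$-edge. By \ref{c1} and \ref{c2}, every cycle is consistent.

Suppose that there is a calibrated model, and let $\rho_t:=p(t,k+1)/p(t,k)\in[\frac12,2]$ for $t\le k$. We follow $\delta_1$-edges to evaluate $\rho$. If $h\le i$, then $p(h,k)=p(h,i)=1$, so $\rho_h=p(h,n)$. If $h>i$, then $p(i,k+1)=p(i,n)=p(i,h)=1$, so $\rho_i=1/p(i,k)$. In both cases $\rho_{h\wedge i}\in\{\frac12,2\}$, and therefore $\rho_j\in\{\frac12,2\}$. On the other hand, $(j,l)$ and $(j,j+1)$ are $\alpha$-edges, so
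\[
\rho_j=p(j,l)/p(j,j+1)\in\{\tfrac14,1,4\}.
\]
This is a contradiction.

\emph{Case 2: \ref{T2} holds for all crossing pairs, but \ref{T1} fails} for $(i,k),(j,l)$. The implication \eqref{eq:sep} still holds, since its proof used only \ref{T2}. Take the classes $I_-:=\{1,\dots,k-1\}$, $\{k\}$ and $I_+:=\{k+1,\dots,N\}$. Assign $\delta_1$ within classes, and
\[
\beta\text{ between $I_-$ and $k$},\qquad\alpha\text{ between $k$ and $I_+$},\qquad\gamma\text{ between $I_-$ and $I_+$}.
\]
By \eqref{eq:sep}, all $\gamma$-edges start at $j$. No $\beta$-edge starts there, because $(j,k)\notin\Ec$. So if the first edges of a cycle carry different smiles, these are $\delta_1$ and $\beta$, or $\delta_1$ and $\gamma$. In the first situation the base leads from $I_-$ to $k$. It contains a $\beta$-edge, or else both a $\gamma$-edge and an $\alpha$-edge. In the second situation the base leads from $I_-$ to $I_+$, and it contains a $\beta$-edge or a $\gamma$-edge. By \eqref{eq:abc}, criterion \ref{c2} applies each time. Hence every cycle is consistent.

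Suppose that there is a calibrated model. For $t<k$ we have
\[
p(t,k)=p(t,k)/p(t,k-1)\in[\tfrac14,4].
\]
This forward price is at an endpoint for $t=i$, so $p(j,k)\in\{\frac14,4\}$. Moreover $p(j,l)/p(j,k)=p(j,k+1)/p(j,k)\in[\frac12,2]$. Hence $p(j,l)\ne1$ almost surely, although $\mu_{jl}=\gamma$ has an atom at $1$.
\end{proof}

\subsection{The swaption matrix}

A metric $d$ on $\{1,\dots,n\}$ embeds isometrically into an $L^1$-space if and only if
\begin{equation}\label{eq:cut}
d(a,b)=\sum_S\lambda_S\,|1_S(a)-1_S(b)|
\end{equation}
for some $\lambda_S\ge0$, where $S$ runs through the nonempty proper subsets. For rational $d$ it is NP-hard to decide whether this is the case; see \cite{AD91} and \citet[Chapter~4]{DL97}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
All forward swap rates equal $K$. In any model put $M_j:=D_j+K\sum_{l=1}^jD_l$. Then $\E M_j=1$, and the swaption for $(i,j)$ costs
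\[
\E\big(M_i-\E[M_j|\F_i]\big)^+=\tfrac12\,\E\big|\E[M_j|\F_i]-M_i\big|.
\]
Conversely, an adapted process $M$ with mean one determines $D$ through $(1+K)D_j=D_{j-1}+M_j-M_{j-1}$, where $D_0=M_0=1$. If $|M_j-1|\le\epsilon:=z_N/(4N)$ for all $j$, then $|D_j-z_j|\le2N\epsilon<z_j$, so we obtain a model.

Given a rational metric $d$ on $n$ points, let $N:=2n$ and rescale $d$ so that $\sum_{a<b}d(a,b)\le\epsilon$. Put $\pi(a):=\pi(n+a):=a$ for $a\le n$, and quote the price $\frac12d(\pi(i),\pi(j))$ for $(i,j)$. These quotes satisfy all triangle inequalities. We show that they come from a model if and only if $d$ embeds into $L^1$.

If \eqref{eq:cut} holds, then $\sum_S\lambda_S\le\epsilon$. Draw a random set $\Sigma$ which equals $S$ with probability $\lambda_S/\epsilon$ and is empty otherwise. Let $\xi$ be an independent symmetric sign, and let both be $\F_1$-measurable. Then $M_j:=1+\epsilon\xi1_\Sigma(\pi(j))$ reproduces the quotes.

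Now let a model reproduce the quotes. The quote for $(a,n+a)$ is zero, so $M_a=\E[M_{n+a}|\F_a]$. For $a<b\le n$ put $Y:=M_{n+b}-M_{n+a}$. The quotes for $(a,n+b)$ and $(n+a,n+b)$ give
\[
\E\big|\E[Y|\F_a]\big|=d(a,b)=\E\big|\E[Y|\F_{n+a}]\big|.
\]
Since $\F_a\subseteq\F_n\subseteq\F_{n+a}$, Jensen's inequality yields $\E|\E[Y|\F_n]|=d(a,b)$. Hence $a\mapsto\E[M_{n+a}|\F_n]$ is an isometric embedding.
\end{proof}

\subsection{Extremal models for Bermudan swaptions}

To treat both ends of the price interval together, we fix a sign $\sigma\in\{1,-1\}$ and minimize $\sigma\E[D_1W_1]$. Let $J:=\{\lambda\in\R:\sigma\lambda\ge0\}$. If $q>0$ is a function such that $\sigma q$ is nondecreasing, then $\lambda q$ is nondecreasing for every $\lambda\in J$.

Minimizing the mean of $\sigma W_j$ date by date is not enough, because its whole law affects the earlier exercise decisions. We therefore minimize its Lorenz curve at all points simultaneously. The next lemma makes this possible at an exercise date, in the case that gives the lower bound on the swaption.

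\begin{lemma}\label{lem:key}
Let $q\colon(0,z)\to(0,\infty)$ have integral $z'<\infty$, and let $\sigma q$ be nondecreasing. Let $\nu$ be a measure on $J$ with mass $z'$ and finite first moment, and put $\Pi(\lambda):=\int(\lambda-v)^+\nu(dv)$. Then there is an integrable function $w\ge\sigma$ such that, for $0\le x\le z$,
\begin{equation}\label{eq:key1}
\int_0^xw\,du=\max_{0\le y\le x}\Big\{\sigma y+L_\nu\Big(\int_y^xq\,du\Big)\Big\},
\end{equation}
and it satisfies
\begin{equation}\label{eq:key2}
\int_0^z(\lambda q-w)^+du\le\Pi(\lambda)\qquad\text{for all }\lambda\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Denote the right-hand side of \eqref{eq:key1} by $G(x)$. For $\lambda\in J$ put
\[
G_\lambda(x):=\int_0^x(\sigma\vee\lambda q)\,du-\Pi(\lambda)=\max_{0\le y\le x}\Big\{\sigma y+\lambda\int_y^xq\,du\Big\}-\Pi(\lambda).
\]
The two expressions agree because $\lambda q$ is nondecreasing. For the same reason $G_\lambda$ is convex. By \eqref{eq:conj} we have $G=\sup_{\lambda\in J}G_\lambda$. So $G$ is finite, convex and lower semicontinuous on $[0,z]$, and hence absolutely continuous. Since $G(0)=0$, the function $w:=G'$ satisfies \eqref{eq:key1}. Each $G_\lambda(x)-\sigma x$ is nondecreasing in $x$. The same is then true of $G(x)-\sigma x$, so $w\ge\sigma$.

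Fix $\lambda\in J$ and consider $g:=G-G_\lambda\ge0$. We have $g=g_-\vee g_+$, where
\[
g_-:=\sup_{\lambda'\in J,\ \lambda'\le\lambda}(G_{\lambda'}-G_\lambda),\qquad g_+:=\sup_{\lambda'\in J,\ \lambda'\ge\lambda}(G_{\lambda'}-G_\lambda).
\]
The derivative $\sigma\vee\lambda'q$ of $G_{\lambda'}$ is nondecreasing in $\lambda'$. Hence $g_-$ is nonincreasing and $g_+$ is nondecreasing, and the sublevel sets of $g$ are intervals. As $g$ is continuous, it is nonincreasing up to a minimizer $x_0$ and nondecreasing afterwards. Therefore
\[
\int_0^z(\lambda q-w)^+du\le\int_0^z(g')^-du=g(0)-g(x_0)\le g(0)=\Pi(\lambda).
\]

It remains to consider $\lambda\notin J$. If $\sigma=1$ and $\lambda<0$, the left-hand side of \eqref{eq:key2} vanishes. If $\sigma=-1$ and $\lambda>0$, it is at most $\lambda z'+\Pi(0)=\Pi(\lambda)$, by the case $\lambda=0$.
\end{proof}

We now set up the recursion. Put $V_j:=\sigma W_j\in J$ and $\phi_j(v):=\sigma f_j(\sigma v)$. Then \eqref{eq:W} becomes
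\begin{equation}\label{eq:V}
V_N=\sigma,\qquad V_j=\phi_j\big(\E[D_{j+1}(\sigma c_j+V_{j+1})|\F_j]/D_j\big).
\end{equation}
Either $\phi_j(v)=\sigma\vee v$ at all exercise dates, or $\phi_j(v)=\sigma\wedge v$ at all exercise dates. The first case gives the lower bound on the swaption and the second the upper bound. At the other dates $\phi_j(v)=v$.

Let $q_j\colon(0,z_j)\to(0,\infty)$ push Lebesgue measure to $\mu_j$, with $\sigma q_j$ nondecreasing. For a function $G$ on $[0,z_{j+1}]$ write $\widehat G(t):=\sigma c_jt+G(t)$, and define on $[0,z_j]$
\begin{equation}\label{eq:S}
S_jG(x):=\begin{cases}
\widehat G\big(\int_0^xq_j\big)&\text{if }\phi_j(v)=v,\\[3pt]
\sup_{0\le y\le x}\big\{\sigma y+\widehat G\big(\int_y^xq_j\big)\big\}&\text{if }\phi_j(v)=\sigma\vee v,\\[3pt]
\inf_{0\le y\le x}\big\{\sigma(x-y)+\widehat G\big(\int_0^yq_j\big)\big\}&\text{if }\phi_j(v)=\sigma\wedge v.
\end{cases}
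\end{equation}
The operator $S_j$ preserves the pointwise order. Let
\begin{equation}\label{eq:DP}
G_N(x):=\sigma x,\qquad G_j:=S_jG_{j+1}.
\end{equation}

\begin{proposition}\label{prop:primal}
There is a calibrated model with $\sigma\E[D_1W_1]\le G_1(z_1)$.
\end{proposition}

\begin{proof}
Write $\Lc_j$ for the Lorenz curve of the law of $V_j$ under $D_j\cdot\P$. By backward induction we construct a model on $\{j,\dots,N\}$ which is calibrated to $\mu_j,\dots,\mu_{N-1}$ and satisfies $\Lc_j\le G_j$. The claim then follows from $\Lc_1(z_1)=\sigma\E[D_1W_1]$. For $j=N$, a one-point space will do.

Take such a model on $\{j+1,\dots,N\}$ and normalize it at $j+1$. Put $V:=\sigma c_j+V_{j+1}$, and let $\nu$ be its law under $z_{j+1}\P$. Then $\nu$ is carried by $J$, and $L_\nu(t)=\sigma c_jt+\Lc_{j+1}(t)$. We claim that there is a function $w$ which satisfies \eqref{eq:add} for the dates $j,j+1$ with $q=q_j$, and for which
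\begin{equation}\label{eq:wS}
\int_0^x\phi_j(w)\,du\le S_j\Lc_{j+1}(x),\qquad0\le x\le z_j.
\end{equation}

If $\phi_j(v)=\sigma\vee v$, take $w$ from Lemma~\ref{lem:key}. Then $\phi_j(w)=w$, and the two requirements follow from \eqref{eq:key2} and \eqref{eq:key1}.

In the other two cases take the monotone choice
\[
w(u):=q_j(u)\,L_\nu'\Big(\int_0^uq_j\Big).
\]
The ratio $w/q_j$ has law $\nu$ under $q_j\,du$, so \eqref{eq:add} holds with equality. Also $\int_0^yw\,du=L_\nu(\int_0^yq_j)$. This is \eqref{eq:wS} if $\phi_j(v)=v$. If $\phi_j(v)=\sigma\wedge v$, we use in addition that $\int_0^x(\sigma\wedge w)\,du\le\sigma(x-y)+\int_0^yw\,du$ for every $y\le x$.

Now add the date $j$ by Lemma~\ref{lem:add}. Then $P_j=q_j(U)$, so $\mu_j$ is calibrated. By \eqref{eq:V} and the monotonicity of $\phi_j$, we have $V_j\le\phi_j(w(U))$. Together with \eqref{eq:bath} and \eqref{eq:wS}, this gives
\[
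\Lc_j(x)\le\E\big[D_jV_j1_{\{U\le x\}}\big]\le\int_0^x\phi_j(w)\,du\le S_j\Lc_{j+1}(x)\le G_j(x).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dual}
We have $G_1(z_1)=\sup_\kappa H^-(\kappa)$ if $\sigma=1$, and $G_1(z_1)=-\inf_\kappa H^+(\kappa)$ if $\sigma=-1$.
\end{proposition}

\begin{proof}
Define functions $R_j\colon J\to[0,\infty]$ as follows. Let $R_N(\sigma):=0$ and $R_N:=\infty$ elsewhere, and put
\[
R_j(\eta):=\inf_{\lambda\in J}\Big\{\int\big(\eta-\phi_j(p(\sigma c_j+\lambda))\big)^+\mu_j(dp)+R_{j+1}(\lambda)\Big\}.
\]
Let $R_j^*(x):=\sup_{\eta\in J}\{\eta x-R_j(\eta)\}$ for $0\le x\le z_j$. For $\lambda\in J$, the function $\phi_j((\sigma c_j+\lambda)q_j)$ is nondecreasing and takes values in $J$. Exchanging two suprema and using \eqref{eq:conj}, we obtain
\begin{equation}\label{eq:Rstar}
R_j^*(x)=\sup_{\lambda\in J}\Big\{\int_0^x\phi_j\big((\sigma c_j+\lambda)q_j\big)\,du-R_{j+1}(\lambda)\Big\}.
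\end{equation}
Take $j=1$ and $x=z_1$, insert the definitions of $R_2,\dots,R_N$, and write the argument of $R_j$ as $\sigma\kappa_j$. This gives
\[
R_1^*(z_1)=\sup_\kappa\Big\{\sigma\int h_1\,d\mu_1-\sum_{j=2}^{N-1}\int\big(\sigma(\kappa_j-h_j)\big)^+d\mu_j\Big\},
\]
which is the asserted value. As $R_N^*=G_N$, it remains to show that $R_j^*=S_jR_{j+1}^*$.

If $\phi_j(v)=v$, this is \eqref{eq:Rstar}. If $\phi_j(v)=\sigma\vee v$, the integral in \eqref{eq:Rstar} equals
\[
\max_{0\le y\le x}\Big\{\sigma y+(\sigma c_j+\lambda)\int_y^xq_j\,du\Big\},
\]
and we exchange the suprema over $\lambda$ and $y$. No convexity of $R_{j+1}$ is needed here.

If $\phi_j(v)=\sigma\wedge v$, the integral equals
\[
\min_{0\le y\le x}\Big\{\sigma(x-y)+(\sigma c_j+\lambda)\int_0^yq_j\,du\Big\}.
\]
The expression in braces is convex and continuous in $y$, and affine in $\lambda$. In this case all the functions $\phi_l$ are concave. The integrals in the definition of the $R_l$ are thus jointly convex in $(\eta,\lambda)$, and by backward induction every $R_l$ is convex. The minimax theorem, with $\lambda$ restricted to $\{R_{j+1}<\infty\}$, allows us to exchange $\sup_\lambda$ and $\min_y$ in \eqref{eq:Rstar}. The result is $S_jR_{j+1}^*(x)$.
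\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:berm}]
Fix a calibrated model and $\kappa$. Since $f_j$ is nondecreasing and $1$-Lipschitz, \eqref{eq:W} and Jensen's inequality give
\[
D_j\big(W_j-h_j(P_j)\big)^\pm\le\E\big[D_{j+1}(W_{j+1}-\kappa_{j+1})^\pm\big|\F_j\big].
\]
Moreover $(W_j-\kappa_j)^\pm\le(h_j(P_j)-\kappa_j)^\pm+(W_j-h_j(P_j))^\pm$, and $W_N=\kappa_N$. Taking expectations and iterating, we obtain
\[
\pm\Big(\E[D_1W_1]-\int h_1\,d\mu_1\Big)\le\sum_{j=2}^{N-1}\int(h_j-\kappa_j)^\pm\,d\mu_j.
\]
That is, $H^-(\kappa)\le\E[D_1W_1]\le H^+(\kappa)$.

By Propositions~\ref{prop:primal} and~\ref{prop:dual}, applied with $\sigma=1$ and with $\sigma=-1$, there are calibrated models which attain $\sup_\kappa H^-(\kappa)$ and $\inf_\kappa H^+(\kappa)$. If we choose between these two models by an independent $\F_1$-measurable coin toss, the result is again calibrated. Its price is the corresponding convex combination, so every intermediate value is attained as well.
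\end{proof}

\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2021)]{ABP21}
Acciaio, B., Beiglb\"ock, M., and Pammer, G. (2021). Weak transport for non-convex costs and model-independence in a fixed-income market. \emph{Math. Finance}, 31. arXiv:2011.04274.

\bibitem[Avis and Deza(1991)]{AD91}
Avis, D. and Deza, M. (1991). The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. \emph{Networks}, 21:595--617.

\bibitem[Beiglb\"ock et~al.(2013)]{BHP13}
Beiglb\"ock, M., Henry-Labord\`ere, P., and Penkner, F. (2013). Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.}, 17:477--501.

\bibitem[Beiglb\"ock et~al.(2024)]{BPR24}
Beiglb\"ock, M., Pammer, G., and Riess, L. (2024). Change of numeraire for weak martingale transport. arXiv:2406.07523.

\bibitem[Breeden and Litzenberger(1978)]{BL78}
Breeden, D. and Litzenberger, R. (1978). Prices of state-contingent claims implicit in option prices. \emph{J. Business}, 51:621--651.

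\bibitem[Campi et~al.(2017)]{CLM17}
Campi, L., Laachir, I., and Martini, C. (2017). Change of numeraire in the two-marginals martingale transport problem. \emph{Finance Stoch.}, 21:471--486.

\bibitem[Davis and Hobson(2007)]{DH07}
Davis, M. and Hobson, D. (2007). The range of traded option prices. \emph{Math. Finance}, 17:1--14.

\bibitem[Deza and Laurent(1997)]{DL97}
Deza, M. and Laurent, M. (1997). \emph{Geometry of Cuts and Metrics}. Springer.

\bibitem[Fan(1953)]{Fa53}
Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47.

\bibitem[Hobson(1998)]{Ho98}
Hobson, D. (1998). Robust hedging of the lookback option. \emph{Finance Stoch.}, 2:329--347.

\bibitem[Hobson et~al.(2005)]{HLW05}
Hobson, D., Laurence, P., and Wang, T.-H. (2005). Static-arbitrage upper bounds for the prices of basket options. \emph{Quant. Finance}, 5:329--342.

\bibitem[Hobson and Norgilas(2019)]{HN19}
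Hobson, D. and Norgilas, D. (2019). Robust bounds for the American put. \emph{Finance Stoch.}, 23:359--395.

\bibitem[Jamshidian(1989)]{Ja89}
Jamshidian, F. (1989). An exact bond option formula. \emph{J. Finance}, 44:205--209.

\bibitem[Johnson and Nonas(2009)]{JN09}
Johnson, S. and Nonas, B. (2009). Arbitrage-free construction of the swaption cube. \emph{Wilmott Journal}, 1:137--143.

\bibitem[Misirpashayev(2026)]{Mi26}
Misirpashayev, T. (2026). Constructive model-free lower bound for Bermudan options. arXiv:2611.38922.

\bibitem[M\"uller and R\"uschendorf(2001)]{MR01}
M\"uller, A. and R\"uschendorf, L. (2001). On the optimal stopping values induced by general dependence structures. \emph{J. Appl. Probab.}, 38:672--684.

\bibitem[Piterbarg(2011)]{Pi11}
Piterbarg, V. (2011). Spread options, Farkas's lemma and linear programming. \emph{Risk}, September.

\bibitem[Preprint(2026)]{Pre26}
Preprint (2026). Sharp upper bounds for Bermudan puts from European option smiles. arXiv:2612.26498.

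\bibitem[Rachev and R\"uschendorf(1998)]{RR98}
Rachev, S.~T. and R\"uschendorf, L. (1998). \emph{Mass Transportation Problems, Vol.~I}. Springer.

\bibitem[Roome(2026)]{Ro26}
Roome, P. (2026). Consistent pricing of bivariate interest rate exotics via constrained Schr\"odinger optimal transport. arXiv:2607.15952.

\bibitem[Strassen(1965)]{St65}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439.

\bibitem[Tehranchi(2020)]{Te20}
Tehranchi, M. (2020). A Black--Scholes inequality: applications and generalisations. \emph{Finance Stoch.}, 24:1--38. arXiv:1701.03897.

\bibitem[Vorob'ev(1962)]{Vo62}
Vorob'ev, N.~N. (1962). Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7:147--163.

\end{thebibliography}
\end{document}
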